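# Selecting Many Base Classes for Few Novel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Base class selection for few-shot learning has been formulated as choosing $m$ classes that maximize their average top-$K$ similarity with a set $N$ of novel classes, minus $\lambda$ times their average similarity. For $\lambda=0$ the problem is easy when $m\ge K|N|$, but the known guarantees for smaller budgets ignore $|N|$. In this paper, we ask how the difficulty depends on the budget per novel class, $\rho=m/|N|$. For every $K$, every $\rho$ and every $0\le\lambda\le1$, we show that unless P = NP the best polynomial-time approximation ratio is

$$1-\Theta\left(\min\left\{\frac1{\sqrt K},\ \frac1{\sqrt{\rho K}},\ \frac{(K-\rho)_++\lambda}{\rho}\right\}\right),$$

with absolute constants. The algorithm is deterministic. For $1\le\rho\le K$ it reduces the loss of the worst-case optimal multi-coverage algorithm by a factor of order at least $\sqrt\rho$. We further show that maximum $K$-multi-coverage with sets of size at most $\Delta$ has approximation threshold $1-\Theta(\sqrt\Delta/K)$ for $3\le\Delta\le K$.

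## 1. Introduction

A few-shot model is trained on base classes and then adapted to novel classes that have few labeled samples. Zhou et al. [17] showed that the choice of base classes matters. They proposed to make this choice by maximizing an objective derived from the Similarity Ratio.

Their analysis contains two very different guarantees. If the diversity weight $\lambda$ is zero and $m\ge K|N|$, each novel class can receive its $K$ most similar candidates, which is optimal. In all other cases they guarantee a constant fraction of the optimum, plus a term proportional to the mean similarity. This leaves a natural question. Does the problem become easy abruptly at $m=K|N|$, or does it become easier all along the way? The question is specific to few-shot learning, where the selected classes can outnumber the classes they serve. In most coverage problems the opposite is true.

We answer it in terms of $\rho=m/|N|$. Call one minus the approximation ratio the *loss*. The optimal loss has order $1/\sqrt K$ until $\rho$ reaches $1$. It then decays as $1/\sqrt{\rho K}$, and for $\lambda=0$ it falls linearly to zero over the last unit before $\rho=K$. For $\lambda>0$ it never reaches zero, and it has order $\lambda/\rho$ for all $\rho\ge K$.

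The main challenge is the range $1<\rho<K$. Standard rounding of the linear relaxation loses $O(1/\sqrt K)$. Rounding up all fractional coordinates of a sparse optimum loses $O(1/\rho)$. Neither is the right answer. At $\rho=\sqrt K$, for example, both give $K^{-1/2}$, while the optimal loss is $\Theta(K^{-3/4})$. We reach this rate by raising each coordinate of a sparse optimum in proportion to its variance. The rounding error of a novel class is then bounded independently of how many fractional coordinates affect it. A reduction based on discrepancy shows that the rate cannot be improved.

## 2. Related Work

**Base Class Selection.** The Similarity Ratio was introduced in [18], and the optimization problem studied here is from [17]. The multiplicative guarantees in [17] are $1-1/e$ for $\lambda=0$ and at most $1/2$ for $\lambda>0$, apart from the exactly solvable case above. The effect of the base dataset is studied empirically in [13].

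**Multi-coverage.** For $\lambda=0$ the objective is the $K$-best ordered weighted average of [15]. With similarities in $\{0,1\}$ it is maximum $K$-multi-coverage. The closest work is by Barman, Fawzi, Ghoshal and Gürpınar [4], who obtain the ratio

$$1-\frac{K^Ke^{-K}}{K!}\approx1-\frac1{\sqrt{2\pi K}}\tag{1}$$

by linear programming and pipage rounding, also for general non-negative similarities. Barman, Fawzi and Fermé [3] prove that improving (1) is NP-hard, extending the case $K=1$ due to Feige [8]. These results do not restrict $\rho$ or the set sizes. We start from the same relaxation and change the point that is rounded.

**Rounding and Discrepancy.** Pipage rounding is due to [1], and its use with multilinear extensions to [6]. Bounding a rounding loss by the number of coupling constraints is classical [2]. Inflating a fractional solution before rounding is standard in randomized rounding [11]. Ratios that approach $1$ for large requirements are known for minimization problems, including set multicover [5] and fault-tolerant facility placement [16]. Our Lemma 2 is a form of Scarf's mean–variance bound [14]. Our main reduction follows the idea of Charikar, Newman and Nikolov [7], who compose a constant-gap problem with a matrix of high discrepancy. We need the discrepancy to be large on average over the rows, so we use a random sign matrix in the spirit of Kashin [9].

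## 3. Preliminary Study

### 3.1. The Selection Objective

Let $B$ be the candidate classes, and let $f(n,u)\ge0$ be the rational similarity of $n\in N$ and $u\in B$. Let $M_n^K(U)$ be the sum of the $K$ largest values $f(n,u)$ with $u\in U$, or of all of them if $|U|<K$. The objective of [17] is

$$h(U)=\frac1{|N|}\sum_{n\in N}\left(\frac1KM_n^K(U)-\frac\lambda m\sum_{u\in U}f(n,u)\right),\qquad \mathrm{OPT}=\max_{|U|=m}h(U).\tag{2}$$

As in the approximation theorems of [17], no class has been selected in advance. We assume $2K\le m\le|B|$ and $0\le\lambda\le1$. This is exactly the range of $\lambda$ in which $h$ is non-negative on the feasible sets of every instance. It includes all values used in the experiments of [17].

Cosine similarities of non-negative features are non-negative. Conversely, every non-negative matrix is a matrix of such cosines up to scale. To see this, take the novel classes to be orthonormal and use one extra coordinate to normalize the candidates.

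### 3.2. Greedy Selection Below the Threshold

Neither greedy algorithm of [17] for $\lambda=0$ becomes nearly optimal as $\rho$ grows. Take four novel classes, an even $K$, $m=2K$ and a small $\eta>0$. There are $K$ candidates with each of the similarity vectors

$$(1,1,0,0),\qquad(0,0,1,1),\qquad(0,1+\eta,1+\eta,0).$$

Duplicating candidates in this way is an idea from [4]. The first two types together have value $1$. Greedy on Target Function first takes all candidates of the third type. Greedy on Novel Class takes $K/2$, $K/2$ and $K$ candidates of the three types. Both end with value $(3+2\eta)/4$. Here $\rho=K/2$, where our algorithm guarantees $1-O(1/K)$ on every instance.

## 4. Algorithm

### 4.1. A Brief Introduction to the Relaxation

Put

$$\theta=\lambda K/m\le\tfrac12,\qquad\psi(a)=\min(a,K)-\theta a.$$

The function $\psi$ is concave on $\mathbb R$ and satisfies $\psi(0)=0$. Moreover,

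$$\psi(a)\ge(1-\lambda)\min(a,K)\ge0\qquad(0\le a\le m).\tag{3}$$

For a novel class $n$, let $t_1>\dots>t_k$ be the distinct positive values of $f(n,\cdot)$, and let $t_{k+1}=0$. The *level sets* of $n$ are the nested sets $A=\{u:f(n,u)\ge t_i\}$, with weights $w_A=(t_i-t_{i+1})/(K|N|)$. Summing over the level sets of all novel classes, with multiplicity, gives

$$h(U)=\sum_Aw_A\,\psi(|U\cap A|).$$

Write $x(A)=\sum_{u\in A}x_u$. The relaxation maximizes

$$L(x)=\sum_Aw_A\,\psi(x(A))\quad\text{over}\quad P=\{x\in[0,1]^B:x(B)=m\}.$$

This is a linear program of polynomial size, and its value $L^*$ is at least $\mathrm{OPT}$.

For $z\in[0,1]^B$, let $Z(A)$ denote a sum of independent Bernoulli variables with means $z_u$, $u\in A$. Define $Y(A)$ from a vector $y$ in the same way. We round with the potential

$$\Phi(z)=\sum_Aw_A\max\big\{\mathbb E\,\psi(Z(A)),\ \mathbb E\,\psi(m-Z(B\setminus A))\big\}.$$

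The second expression in the maximum is needed only to keep the constants bounded as $\lambda\to1$.

Given $y\in[0,1]^B$ with $y(B)\ge m$, the procedure $\mathrm{Round}(y)$ starts from $z=my/y(B)\in P$. While $z$ has two fractional coordinates $u,v$, it moves $z$ to the endpoint with larger $\Phi$ of the segment $P\cap\{z+t(e_u-e_v):t\in\mathbb R\}$. It returns the resulting set of size $m$.

### 4.2. Formulation of the Main Result

Define

$$\varepsilon=\varepsilon(\rho,K,\lambda)=\min\left\{\frac1{\sqrt K},\ \frac1{\sqrt{\rho K}},\ \frac{(K-\rho)_++\lambda}\rho\right\}.$$

**Theorem 1.**

*(a) A deterministic polynomial-time algorithm returns a set $U$ of size $m$ with $h(U)\ge(1-14\varepsilon)\,\mathrm{OPT}$. Here $K$, $m$ and $\lambda$ are part of the input.*

*(b) There is an absolute constant $c>0$ with the following property. For every integer $K\ge1$ and all rationals $\rho>0$ and $\lambda\in[0,1]$ with $\varepsilon>0$, achieving the ratio $1-c\varepsilon$ is NP-hard on instances with these parameters.*

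The algorithm returns the better output of Algorithms 1 and 2 below. Both start from a sparse optimum. Let $\Delta$ be the largest number of novel classes with which a single candidate has positive similarity.

**Lemma 1.** *One can compute in polynomial time a maximizer $x$ of $L$ over $P$ with at most $q=\min(|N|,\Delta m/K)+1$ fractional coordinates.*

In particular,

$$V:=\sum_ux_u(1-x_u)\le\min(m,q/4).\tag{4}$$

### 4.3. Optimization

#### 4.3.1. Case 1: Budget Below the Threshold

If the count in a level set has mean $K$ and variance $v$, independent rounding can lose about $\sqrt v$ out of $K$. Sparsity alone does not prevent $v$ from being of order $K$. We therefore add $\delta v$ to the mean. The next lemma shows that the loss is then $O(1/\delta)$, whatever $v$ is.

**Lemma 2.** *Let $g,D\ge0$. If a random variable $Y$ has mean $a+g$ and variance at most $4Dg$, then $\mathbb E\min(Y,K)\ge\min(a,K-D)$.*

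A single vector raises all these means simultaneously, and it exceeds the budget by only $\delta V$.

> **Algorithm 1: Tilted Rounding**
>
> 1. Compute $x$ as in Lemma 1.
> 2. For each $\delta\in\{1/K,2/K,\dots,1\}$, let $y_u=x_u+\delta x_u(1-x_u)$ and $U_\delta=\mathrm{Round}(y)$.
> 3. Return the best set $U_\delta$.

**Theorem 2.** *For each $\delta$,*

$$h(U_\delta)\ge\left(1-\frac{5\delta V}m-\frac4{\delta K}\right)L^*.\tag{5}$$

*If $\rho\le K$, Algorithm 1 has loss at most $14/\sqrt{K\max(1,\rho)}$. If $\lambda=0$ and $m\le qK$, its output satisfies*

$$h(U)\ge\left(1-\frac12\sqrt{\frac q{mK}}-\frac1{4K}\right)L^*.\tag{6}$$

The improvement is visible at practical sizes. With 10 novel classes, $m=100$ and $K=20$, bound (6) gives $0.950$. Bound (1) gives $0.911$, and the greedy factor is $0.632$.

#### 4.3.2. Case 2: Budget Near or Above the Threshold

In this case we can afford to round every fractional coordinate up.

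> **Algorithm 2: Ceiling and Pruning**
>
> 1. Compute $x$ as in Lemma 1, and let $S$ be its support.
> 2. Let $U'=\mathrm{Round}(\mathbf 1_S)$.
> 3. Starting from $S$, repeatedly delete the class whose deletion leaves the largest value of $h$, until a set $U''$ of size $m$ remains.
> 4. Return the better of $U'$ and $U''$.

**Theorem 3.** *We have $h(U')\ge(1-5/\rho)L^*$. For $\lambda<1$ we also have*

$$h(U'')\ge\min\left(1,\frac\rho K\right)\left(1-\frac\lambda{(1-\lambda)\rho}\right)L^*.$$

For $\lambda=0$ and $\rho\ge K$ this recovers the exact solvability shown in [17]. Table 1 summarizes where each algorithm applies.

**Table 1. The optimal loss, up to absolute constant factors.**

| Budget per novel class | Algorithm | Optimal loss |
|---|---|---|
| $\rho\le\min(1,K-\frac12)$ | Tilted Rounding | $1/\sqrt K$ |
| $1\le\rho\le K-\frac12$ | Tilted Rounding | $1/\sqrt{\rho K}$ |
| $K-\frac12<\rho<K$ | Ceiling and Pruning | $(K-\rho+\lambda)/K$ |
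| $\rho\ge K$ | Ceiling and Pruning | $\lambda/\rho$ |

## 5. Hardness

### 5.1. Settings

All reductions start from bounded 3-dimensional matching.

**Fact (Petrank [10]).** *There are constants $d$ and $\gamma_0>0$ for which the following is NP-hard. Given triples on $p$ points, with each point in at most $d$ triples, distinguish between:*

- *YES: some disjoint triples cover all points.*
- *NO: every family of disjoint triples misses at least $\gamma_0p$ points.*

Put $\gamma=\gamma_0/(2d+1)$. Throughout this section, the integer $K$ and the rationals $\rho>0$ and $\lambda\in[0,1]$ are fixed, and the number of classes grows.

### 5.2. Results

#### 5.2.1. Below the Threshold

We combine $s$ copies of the matching instance. Their errors produce a typical deviation of order $\sqrt s$, while the number of novel classes grows only linearly in $s$.

**Theorem 4.** *There is an absolute constant $C$ such that, for every integer $1\le s\le K$ with $\rho\le K/(Cs)$, achieving the ratio $1-\gamma\sqrt s/(256K)$ is NP-hard. This holds with similarities in $\{0,1\}$ and $\Delta\le Cs$.*

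#### 5.2.2. Near and Above the Threshold

**Theorem 5.** *If $\rho<K$, achieving the ratio $1-\gamma\min(1,K-\rho)/(32K)$ is NP-hard.*

For large budgets the cardinality constraint is no longer the obstacle. The diversity penalty, however, puts a price on each useful candidate.

**Theorem 6.** *If $\lambda>0$ and $\rho\ge K/2$, achieving the ratio $1-\gamma\lambda/(24\rho)$ is NP-hard.*

#### 5.2.3. Multi-coverage with Small Sets

In maximum $K$-multi-coverage we choose $m$ sets from a given list, and each element contributes the number of chosen sets containing it, capped at $K$. Our results also determine the order of the optimal loss in terms of the set size.

**Corollary 5.1.** *Maximum $K$-multi-coverage with sets of size at most $\Delta$ has a deterministic polynomial-time $(1-\sqrt\Delta/K)$-approximation. For all fixed $3\le\Delta\le K$, achieving $1-c'\sqrt\Delta/K$ is NP-hard, where $c'>0$ is an absolute constant.*

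## 6. Conclusions

This paper determines, up to absolute constants, how the budget per novel class governs the approximability of base class selection. The problem starts to become easier at one base class per novel class, well before the exactly solvable threshold. With any positive diversity weight it remains hard at every fixed $\rho$. The sharp constant in the rate $1/\sqrt{\rho K}$ is left open. Our results concern the objective (2), and we have not measured the classification accuracy of the selected classes.

# Appendix

## A. Proof of the Approximation Guarantees

By (3), every feasible set has non-negative value. We may therefore assume, in each proof, that the claimed factor is positive.

### A.1. Proof for Lemma 1

Compute any maximizer $x^*$. Let $Q\subseteq P$ be the polytope defined by the following constraint for each level set $A$:

$$x(A)\le K\ \text{ if }x^*(A)\le K,\qquad x(A)\ge K\ \text{ otherwise.}$$

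Then $x^*\in Q$, and $L$ is affine on $Q$. Compute a vertex $x$ of $Q$ that maximizes $L$. It satisfies $L(x)=L^*$.

Let $F$ be the set of fractional coordinates of $x$. Since $x$ is a vertex, the equation $x(B)=m$ and the tight equations $x(A)=K$ have rank $|F|$ when restricted to the coordinates in $F$. Two tight level sets of the same novel class are nested and have equal mass. They therefore differ only in coordinates where $x$ vanishes, and their restrictions to $F$ coincide. Hence $|F|\le1+\nu$, where $\nu\le|N|$ is the number of novel classes with a tight level set.

Each such class gives positive similarity to candidates of total mass at least $K$. Thus $\nu K\le\Delta\,x(B)=\Delta m$. ∎

### A.2. Proof for Lemma 2

Put $r=K-a$ and $\bar r=\max(r,D)\ge0$. Then

$$\mathbb E(Y-K)^2\le4\bar rg+(g-r)^2\le(g-r+2\bar r)^2,$$

because the last two expressions differ by $4\bar r(\bar r-r)\ge0$. Since $g-r+2\bar r\ge0$, we get $\mathbb E|Y-K|\le g-r+2\bar r$. Therefore

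$$\mathbb E\min(Y,K)=\tfrac12\big(a+g+K-\mathbb E|Y-K|\big)\ge K-\bar r=\min(a,K-D).\qquad∎$$

### A.3. Analysis of the Rounding Procedure

We use the following consequence of concavity and $\psi(0)=0$. If a random variable $J$ takes values in $[0,j]$ and has mean $\alpha j$, then

$$\mathbb E\,\psi(J)\ge\alpha\,\psi(j).\tag{7}$$

Fix $x\in P$. We treat two choices of $y\ge x$ together.

- The *tilt*: $y_u=x_u+\delta x_u(1-x_u)$ with $0<\delta\le1$. Put $D=\dfrac{1+\delta}{4\delta(1-\theta)}$ and $\xi=\dfrac4{\delta K}$.
- The *ceiling*: $y_u=\lceil x_u\rceil$. Put $D=\xi=0$.

In both cases let $G=y(B)-m$, $\alpha=m/(m+G)$, $\beta=D+\theta G$ and $U=\mathrm{Round}(y)$.

**Lemma 3.**

*(i) If $\beta\le K$, then for every $A\subseteq B$, with $a=x(A)$,*

$$\mathbb E\,\psi(Y(A))\ge\psi(a)-\frac\beta K\min(a,K).$$

*(ii) $h(U)\ge\Phi(\alpha y)\ge\alpha\sum_Aw_A\,\mathbb E\,\psi(Y(A))$.*

*(iii) $h(U)\ge(1-5G/m-\xi)\,L(x)$.*

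*Proof.* (i) Let $g=y(A)-a$, so that $0\le g\le G$. For the tilt, $y_u\le(1+\delta)x_u$ and $1-y_u\le1-x_u$, so

$$\operatorname{Var}Y(A)\le(1+\delta)\sum_{u\in A}x_u(1-x_u)=\frac{1+\delta}\delta\,g=4D(1-\theta)g.$$

For the ceiling the variance is zero. In both cases, write the mean as $(a+\theta g)+(1-\theta)g$. Lemma 2 gives $\mathbb E\min(Y(A),K)\ge\min(a+\theta g,K-D)$. Subtracting $\theta(a+g)$ yields

$$\mathbb E\,\psi(Y(A))\ge\min(a,K-\beta)-\theta a.$$

Finally, $\min(a,K-\beta)\ge(1-\beta/K)\min(a,K)$.

(ii) Each expectation in $\Phi$ is multilinear in $z$. It is the expectation of a concave function of a count, so its mixed second derivatives are non-positive. It is therefore convex along every direction $e_u-e_v$. Maxima and non-negative sums preserve convexity, so no step of Round decreases $\Phi$. Each step makes another coordinate integral, and a point of $P$ cannot have exactly one fractional coordinate. At the integral points of $P$ we have $\Phi=h$. This proves the first inequality.

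For $z=\alpha y$, we can sample $Z(A)$ by keeping each element counted by $Y(A)$ independently with probability $\alpha$. Conditioning on $Y(A)$ and applying (7) gives

$$\mathbb E\,\psi(Z(A))\ge\alpha\,\mathbb E\,\psi(Y(A)).\tag{8}$$

This proves the second inequality.

(iii) We may assume $5G/m+\xi<1$, so that $G<m/5$ and $\alpha>5/6$. For the tilt, $\theta\le1/2$ gives $D\le1/\delta$. In both cases it follows that

$$4\beta/K\le\xi+4G/m<1.$$

Let $z=\alpha y$. By (ii), it suffices to show that for each $A$, with $a=x(A)$, one of the two expectations in $\Phi(z)$ is at least $(1-5G/m-\xi)\psi(a)$.

*Case $a\le3m/4$.* If $a\le K$, then $\psi(a)\ge a/2$. If $a>K$, then $\psi(a)\ge K/4$. Thus $\min(a,K)\le4\psi(a)$. By (i), (8) and $\alpha\ge1-G/m$,

$$\mathbb E\,\psi(Z(A))\ge\alpha(1-4\beta/K)\psi(a)\ge(1-5G/m-\xi)\psi(a).$$

*Case $a>3m/4$.* Put $a'=m-a$, $Z'=Z(B\setminus A)$ and $\mu=\mathbb EZ'$. Then

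$$\alpha a'\le\mu=m-z(A)\le m-\alpha a\le3m/8.$$

For all real $t$,

$$\psi(m-t)=K(1-\lambda)+\theta t-(t-(m-K))_+.$$

Since $a>K$, we have $\psi(a)=K(1-\lambda)+\theta a'\ge Ka'/m$. Since $m-K\ge m/2$,

$$\mathbb E\,\psi(m-Z')\ge\alpha\psi(a)-\mathbb E(Z'-m/2)_+.$$

For the ceiling, $Z'\le a'+G<m/2$, so the last term vanishes. For the tilt, $\operatorname{Var}Z'\le\mu\le2a'$. Apply $(w-b)_+\le w^2/(4b)$ with $w=Z'-\mu$ and $b=m/8$ to get

$$\mathbb E(Z'-m/2)_+\le\frac{2\operatorname{Var}Z'}m\le\frac{4a'}m\le\frac4K\psi(a)\le\xi\,\psi(a).$$

In both cases $\mathbb E\,\psi(m-Z')\ge(1-G/m-\xi)\psi(a)$. ∎

### A.4. Proof for Theorem 2

For the tilt $G=\delta V$, so (5) is Lemma 3(iii).

Suppose $\rho\le K$, and put $\bar\rho=\max(1,\rho)$. By (4), $V\le\min(m,|N|)=m/\bar\rho$. Take $\delta=j/K$ with $j=\lceil\sqrt{\bar\rho K}\rceil$. Then $j\le K$ and $j\le2\sqrt{\bar\rho K}$, so the loss in (5) is at most

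$$\frac{5j}{\bar\rho K}+\frac4j\le\frac{14}{\sqrt{\bar\rho K}}.$$

Now suppose $\lambda=0$ and $m\le qK$. Put $t=\sqrt{mK/q}\le K$. If $t\le1/2$, then (6) is trivial. Otherwise choose an integer $1\le j\le K$ with $|j-t|\le1/2$, and let $\delta=j/K$. Then

$$\frac\beta K=\frac1{4j}+\frac1{4K}\le\frac12,\qquad\frac Gm\le\frac{\delta q}{4m}=\frac j{4t^2}.$$

By Lemma 3(i) and (ii), $h(U_\delta)$ is at least $L^*$ times

$$\left(1-\frac1{4j}-\frac1{4K}\right)\left(1-\frac j{4t^2}\right)\ge1-\frac1{4K}-\frac1{2t}-\frac{(j-t)^2}{4jt^2}+\frac1{16t^2}\ge1-\frac1{4K}-\frac1{2t}.$$

This is (6). Its proof does not use $m\ge2K$. ∎

### A.5. Proof for Theorem 3

If $x$ has fractional coordinates, they sum to a positive integer. Hence the ceiling has $G\le|N|=m/\rho$, by Lemma 1. The bound on $U'$ now follows from Lemma 3(iii).

For $U''$, we may assume $\lambda<(1-\lambda)\rho$. Then $\beta/K=\lambda G/m\le\lambda/\rho<1$. Lemma 3(i) and (3) give

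$$h(S)\ge\left(1-\frac\lambda{(1-\lambda)\rho}\right)L^*\ge0.$$

Consider a deletion from a set of size $i$. If $i>K|N|$, some member is outside the top $K$ of every novel class, under any fixed tie-breaking. Deleting it does not decrease $h$. For every $i$, deleting a uniformly random member retains at least the fraction $1-1/i$ of $h$ in expectation, by (7) applied to each level set. The best deletion does at least as well.

The product of the factors $1-1/i$ over $m<i\le K|N|$ is $\min(1,\rho/K)$. This proves the bound. ∎

### A.6. Proof for Theorem 1(a)

Put $\tau=((K-\rho)_++\lambda)/\rho$. If $\lambda\ge1/2$, the loss of $U'$ is at most $5/\rho\le10\tau$. If $\lambda<1/2$, the loss of $U''$ is at most

$$\frac{(K-\rho)_+}K+\frac{2\lambda}\rho\le2\tau.$$

For $\rho\le K$, Theorem 2 supplies the other two terms in the definition of $\varepsilon$. For $\rho>K$, we have $\tau\le1/\sqrt{\rho K}\le1/\sqrt K$, so $\varepsilon=\tau$. The running time is bounded in Appendix C. ∎

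## B. Proof of the Hardness Results

### B.1. Common Steps

Given a family of triples, call a point *bad* if it is not covered exactly once. Deleting the triples that contain a bad point leaves a disjoint family. This family misses at most $2d+1$ points for each bad point. Hence **in a NO instance, every family of triples has at least $\gamma p$ bad points.**

We may assume that there are at least $p/3$ triples. Taking disjoint copies preserves both cases, so we may also assume that $p$ is large and divisible by any fixed integer. In particular, $m\ge2K$ in each construction below.

We work with

$$H(U)=K|N|\,h(U)=\sum_nM_n^K(U)-\theta\sum_{u\in U}\sum_nf(n,u).$$

Call the first term the *reward* and the second the *penalty*. For $|U|=m$, the penalty lies between $0$ and $K\max_u\sum_nf(n,u)$.

Adding novel classes whose similarities are all zero does not change $H$. It therefore suffices to construct instances with $m/|N|\ge\rho$ and with $m/\rho$ an integer. The second condition follows from the divisibility of $p$.

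Each construction has numbers $W$ and $\Gamma>0$, both proportional to $p$, such that

$$\text{YES: }\max H\ge W-O(1),\qquad\text{NO: }\max H\le W-\Gamma.\tag{9}$$

Here $O(1)$ is independent of $p$, so it is at most $\Gamma/2$ for large $p$. An algorithm with ratio $1-\Gamma/(2W)$ then distinguishes the two cases.

### B.2. Proof for Theorem 4

Fix an integer $C_0>128\ln(d+1)$. Put $C=6C_0$ and $\ell=C_0s$.

**Lemma 4.** *There is a list $\mathcal J$ of $2\ell$ subsets of $\{1,\dots,s\}$, consisting of $\ell$ complementary pairs, such that*

$$\sum_{J\in\mathcal J}|e(J)|\ge\frac\ell{16}\|e\|_2\qquad\text{for all }e\in\{-1,0,\dots,d-1\}^s.$$

*Proof.* Fix $e\ne0$, and let $\sigma$ be a uniformly random sign vector. Then $\mathbb E\langle\sigma,e\rangle^2=\|e\|_2^2$ and $\mathbb E\langle\sigma,e\rangle^4\le3\|e\|_2^4$. By the Paley–Zygmund inequality, $|\langle\sigma,e\rangle|\ge\|e\|_2/2$ with probability at least $3/16$.

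Take $\ell$ independent sign vectors. By Hoeffding's inequality, the probability that fewer than $\ell/8$ of them have this property is at most $\exp(-\ell/128)<(d+1)^{-s}$. Hence some choice works for all $e$ simultaneously.

For each chosen $\sigma$, put $J=\{i:\sigma_i=1\}$ and its complement in the list. The claim follows from $|e(J)|+|e(J^c)|\ge|\langle\sigma,e\rangle|$. ∎

Since $s$ is fixed, the list can be found by exhaustive search.

*Construction.* Partition the points into blocks of size $3\ell$. For each point $v$ and each entry $J$ of $\mathcal J$, create two novel classes, a *test* $(v,J)$ and a *guard* $(v,J)$. There are two kinds of candidates, and all unspecified similarities are zero.

- For each $i\in\{1,\dots,s\}$ and each triple $T$, the candidate $(i,T)$ has similarity $1$ with the tests $(v,J)$ such that $v\in T$ and $i\in J$.
- For each block and each $J$, there are $K-|J|$ *fillers*. They have similarity $1$ with the test and the guard $(v,J)$ for every $v$ in the block.

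Every candidate covers exactly $3\ell$ tests, and at most $6\ell=Cs$ novel classes in total. The number of fillers is

$$\frac p{3\ell}(2\ell K-\ell s)=\frac{2Kp}3-\frac{sp}3.$$

Set $m=2Kp/3$. Since $|N|=4\ell p$, we have $m/|N|=K/(Cs)\ge\rho$. The penalty is at most $6\ell K=O(1)$. Put

$$W=\sum_{v,J}(2K-|J|)\le4\ell Kp.$$

*YES case.* Select all fillers, together with the candidates $(i,T)$ for every $i$ and every $T$ in a perfect matching. Each test is covered $K$ times, and each guard $(v,J)$ is covered $K-|J|$ times. The reward is $W$.

*NO case.* Let $|U|=m$. Let $b_{v,J}$ be the number of unselected fillers that belong to $J$ and the block of $v$. Define $e_v\in\{-1,\dots,d-1\}^s$ by

$$e_v(i)=|\{T\ni v:(i,T)\in U\}|-1.$$

The test $(v,J)$ is covered $K+e_v(J)-b_{v,J}$ times. The guard $(v,J)$ is covered $K-|J|-b_{v,J}$ times.

The total coverage of the tests is $3\ell m=2\ell pK$, which is $K$ times their number. The deviations $e_v(J)-b_{v,J}$ therefore sum to zero, and their negative parts make up half of their absolute sum. So the reward falls short of $W$ by

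$$\frac12\sum_{v,J}|e_v(J)-b_{v,J}|+\sum_{v,J}b_{v,J}\ \ge\ \frac12\sum_{v,J}|e_v(J)|\ \ge\ \frac\ell{32}\sum_v\|e_v\|_2.$$

For each $i$, at least $\gamma p$ points have $e_v(i)\ne0$. Hence

$$\sum_v\|e_v\|_2\ge\frac1{\sqrt s}\sum_v\|e_v\|_1\ge\gamma p\sqrt s.$$

Thus (9) holds with $\Gamma=\gamma\ell p\sqrt s/32$, and $\Gamma/(2W)\ge\gamma\sqrt s/(256K)$. ∎

### B.3. Proof for Theorem 5

Put $\kappa=\min(1,K-\rho)$. The novel classes are the $p$ points together with extra classes, for a total of $\nu=\lceil1/\kappa\rceil p\le2p/\kappa$.

Each point has $K-1$ *private* candidates, and each extra class has $K$. A private candidate has similarity $4$ with its own class and $0$ with all others. Each triple is also a candidate, with similarity $1$ with its three points and $0$ with all other classes.

Let $m$ be the number of private candidates plus $p/3$. Then $m=K\nu-2p/3$, so $m/\nu\ge K-\kappa\ge\rho$. The penalty is at most $4K$.

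In the YES case, the private candidates and a perfect matching have reward

$$W=4(K\nu-p)+p\le8Kp/\kappa.$$

Consider the NO case. If a feasible set omits a private candidate, exchange one of its triples for that candidate. Removing the triple loses at most $3$ in reward. Adding the private candidate gains at least $3$, because it displaces a similarity of at most $1$. Hence the reward is maximized by a set consisting of all private candidates and $p/3$ triples.

These triples have total coverage $p$. The uncovered points are therefore at least as numerous as the points covered more than once, so at least $\gamma p/2$ points are uncovered. Thus (9) holds with $\Gamma=\gamma p/2$, and $\Gamma/(2W)\ge\gamma\kappa/(32K)$. ∎

### B.4. Proof for Theorem 6

The novel classes are the $p$ points and $p$ *background* classes. Set $m=2\rho p\ge p$. All similarities are $0$ or $1$, and the candidates are as follows.

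- Each triple covers its three points and all background classes.
- There are $K-1$ candidates that cover every novel class, and one that covers exactly the background classes.
- There are $m$ dummy candidates that cover nothing.

Put $\pi=\theta p=\lambda K/(2\rho)\in(0,1]$ and $W=2Kp-\pi p/3$.

In the YES case, select a perfect matching and the $K$ candidates of the second kind, and fill the budget with dummies. The reward is $2Kp$ and the penalty is at most $\pi p/3+(2K+1)\pi$. So $H\ge W-O(1)$.

For an arbitrary feasible $U$, let $k_v$ be the number of selected triples containing $v$. Each selected triple incurs a penalty of at least $\pi$. Hence

$$H(U)\le(2K-1)p+\sum_v\left(\min(k_v,1)-\frac\pi3k_v\right).$$

The summand equals $1-\pi/3$ when $k_v=1$, and it is smaller by at least $\pi/3$ at every bad point. Thus (9) holds with $\Gamma=\gamma\pi p/3$, and

$$\frac\Gamma{2W}\ge\frac{\gamma\pi}{12K}=\frac{\gamma\lambda}{24\rho}.\qquad∎$$

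### B.5. Proof for Theorem 1(b)

Put $\bar\rho=\max(1,\rho)$, so that $\varepsilon\le1/\sqrt{\bar\rho K}$. We distinguish three cases.

(1) $\bar\rho\le K/C$. Apply Theorem 4 with $s=\lfloor K/(C\bar\rho)\rfloor\ge K/(2C\bar\rho)$. Then $\sqrt s/K\ge\varepsilon/\sqrt{2C}$.

(2) $\bar\rho>K/C$ and $\rho\le K-1/2$. Here $\varepsilon\le\sqrt C/K$, and Theorem 5 gives a loss of at least $\gamma/(64K)$.

(3) $\rho>K-1/2$. Here $\rho\ge K/2$ and $(K-\rho)_+<1$, and

$$\varepsilon\le\frac{2(K-\rho)_+}K+\frac\lambda\rho.$$

One of the two summands is at least $\varepsilon/2>0$. Apply Theorem 5 if it is the first, and Theorem 6 if it is the second.

In each case the loss is at least an absolute constant times $\varepsilon$. ∎

### B.6. Proof for Corollary 5.1

If $m\le K$, the objective is additive on feasible sets and can be maximized exactly. Otherwise apply the proof of (6) with $q=\Delta m/K+1$. That proof uses only that $q$ bounds the number of fractional coordinates and that $m\le qK$. The loss is at most

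$$\frac{2\sqrt{\Delta+1}+1}{4K}\le\frac{\sqrt\Delta}K.$$

For hardness with $\Delta\ge C$, apply Theorem 4 with $\lambda=0$ and $s=\lfloor\Delta/C\rfloor$.

For $3\le\Delta<C$, it suffices to prove a loss of $\Omega(1/K)$ with sets of size three. Give each point $v$ two new elements $v',v''$. Take all triples, together with $K-1$ copies of each set $\{v,v',v''\}$, and put $m=(K-1)p+p/3$. The value of a selection is $W=3m$ minus the total coverage in excess of $K$. In the YES case this excess can be zero.

In the NO case, let $b_v$ count the omitted copies of $\{v,v',v''\}$, and let $k_v$ count the selected triples containing $v$. The budget gives $\sum_v(k_v-1)=3\sum_vb_v$. The excess is therefore

$$\sum_v(k_v-1-b_v)_+=\frac12\sum_v|k_v-1-b_v|+\sum_vb_v\ge\frac12\sum_v|k_v-1|\ge\frac{\gamma p}2.$$

Since $W\le3Kp$, the claim follows. ∎

## C. Complexity Analysis

There are at most $|N||B|$ level sets. Lemma 1 solves two linear programs of polynomial size, and an optimal vertex can be found in polynomial time [12].

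The two algorithms call Round $K+1$ times in total. Each call takes at most $|B|$ steps, with two evaluations of $\Phi$ per step. The distribution of each Bernoulli sum in $\Phi$ is computed exactly by the usual recursion, in $O(|B|^2)$ arithmetic operations. The steps of Round preserve a common denominator of the coordinates, so all numbers have polynomial length.

Pruning evaluates $h$ at most $|N||B|$ times. The whole procedure is therefore deterministic and runs in polynomial time.
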